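# Data-Free Sensitivity Estimates for Mean-Deviation Portfolios and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envelope estimates of Grechuk and Zabarankin for the optimal value $\phi$ of a mean-deviation portfolio problem contain a data-dependent coefficient and an unquantified remainder. This work studies how far both can be removed when the returns of $n$ assets move along a line $\boldsymbol\xi+t\mathbf h$ and short sales are allowed. Let $\mathcal D$ be a finite deviation measure on $\mathcal L^2$ of an atomless space, with asymmetry $a=\sup\mathcal D(-X)/\mathcal D(X)$. If $a<\infty$, then for all nondegenerate data and all $t$ outside a set of length $O(na\log(2a)/\lambda)$, the estimate $|\phi(s)-\phi(t)|\le\lambda|s-t|\phi(t)$ holds whenever $|s-t|\le1/\lambda$. The order $n/\lambda$ is optimal for every such $\mathcal D$. For law invariant $\mathcal D$ and $n\ge\exp(C\sqrt{\log a})$, the dependence on $a$ is optimal up to a factor $a^{o(1)}$. For law invariant $\mathcal D$ with $a=\infty$, such as lower semideviation, no data-free bound exists even for two assets. If short sales are prohibited, the best constant is at least exponential in $n$, even for standard deviation.

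**Key words.** Deviation measure, portfolio optimization, sensitivity analysis, envelope theorem, logarithmic derivative, lower bound.

**AMS subject classifications.** 90C31, 91G10, 41A17

## 1. Introduction

An investor who minimizes a deviation measure $\mathcal D$ works with estimated asset returns. If the estimate $\boldsymbol\xi$ is revised in a direction $\mathbf h$, the least attainable deviation becomes a function $\phi(t)$ of the size $t$ of the revision. Three questions then arise:

- *How fast* can $\phi$ change relative to its own value?
- *How often*, as $t$ varies, can it change that fast?
- *Which property* of $\mathcal D$ determines the answer?

For mean-variance portfolios, the first question was studied by Best & Grauer [3] and Guigues [10]. Grechuk & Zabarankin [9], building on Milgrom & Segal [12], treated all continuous deviation measures. Their estimate [9, (59)] bounds the relative change of $\phi$ by a multiple of the perturbation size $\delta$, plus $o(\delta)$. The multiple depends on the optimal portfolio and its subgradients and is unbounded over the data. One of its ingredients is smallest for standard deviation [9, Proposition 4.5]. For normal returns, that ingredient ranks lower semideviation ahead of mean absolute deviation and conditional value-at-risk (CVaR) deviation [9, Example 4.16].

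For standard deviation, the second question has a classical answer. In this case $\phi^2$ is rational of degree at most $2n$, where $n$ is the number of assets. Inequalities for logarithmic derivatives of polynomials [4, 5, 11] then show that $|\phi'|>\lambda\phi$ only on a set of length $O(n/\lambda)$, whatever the data. For a general deviation measure, $\phi$ has no such algebraic structure.

In parametric linear programming, value functions may have exponentially many pieces [13]. When the constraint matrix moves along a line, Derval et al. [8] compute bounds for a given instance, and Boveroux et al. [6] show that finding the extrema of the value function is NP-hard. Smoothed analysis [7] bounds condition numbers in probability when all entries of the data are randomized. None of these results bounds the relative sensitivity along an arbitrary line independently of the distribution and of the number of scenarios.

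This work introduces the best constant $S_n(\mathcal D)$ in a remainder-free estimate of this kind and relates it to the asymmetry $a$ of $\mathcal D$. For every finite law invariant $\mathcal D$ on an atomless space with $a<\infty$,

$$n\,a\,e^{-C\sqrt{\log a}}\ \le\ S_n(\mathcal D)\ \le\ C\,n\,a\log(2a),\qquad n\ge e^{C\sqrt{\log a}}.$$

The upper bound and the lower bound $S_n(\mathcal D)\ge n$ require neither law invariance nor a restriction on $n$. Section 2 defines $S_n$. Section 3 proves the upper bound. Section 4 constructs the lower bounds and treats infinite asymmetry and the prohibition of short sales. Section 5 lists the remaining gaps, and two appendices contain the technical details. Throughout, $C$ denotes positive absolute constants, which are not optimized.

## 2. Deviation measures and perturbed portfolios

### 2.1. Asymmetry

Let $(\Omega,\mathcal M,\mathbb P)$ be an atomless probability space. In this work, a *deviation measure* is a finite, continuous, positively homogeneous and subadditive functional $\mathcal D$ on $\mathcal L^2(\Omega)$ that is zero on constants and positive elsewhere. It is unaffected by adding constants, and

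$$\mathcal D(X)=\max_{Y\in\mathcal Y}\mathbb E[XY]$$

for a convex weakly compact set $\mathcal Y\subset\mathcal L^2(\Omega)$, see [9, §2.2] and [14]. It is *law invariant* if $\mathcal D(X)$ depends only on the distribution of $X$.

**Definition 2.1** (asymmetry). *The asymmetry $a(\mathcal D)\in[1,\infty]$ is the supremum of $\mathcal D(-X)/\mathcal D(X)$ over nonconstant $X$.*

**Example 2.2.** *Standard deviation $\sigma$ and mean absolute deviation $\mathrm{MAD}$ have asymmetry $1$. For $\alpha\in(0,1/2]$, the CVaR deviation*

$$\mathrm{CVaR}^\Delta_\alpha(X)=\min_{c\in\mathbb R}\mathbb E\big[[X-c]_++(\alpha^{-1}-1)[X-c]_-\big]$$

*has asymmetry $\alpha^{-1}-1$. The lower semideviation $\sigma_-(X)=\|[X-\mathbb E X]_-\|_2$ has infinite asymmetry.*

*Detail.* The displayed formula gives $a(\mathrm{CVaR}^\Delta_\alpha)\le\alpha^{-1}-1$, and the indicator of an event of probability $\alpha$ attains equality. For the indicator $X$ of an event of probability $\varepsilon$, $\sigma_-(-X)/\sigma_-(X)=\sqrt{(1-\varepsilon)/\varepsilon}$. ∎

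### 2.2. The sensitivity constant

Let $\boldsymbol\xi,\mathbf h\in[\mathcal L^2(\Omega)]^n$ be the excess returns and their perturbation. Put $\boldsymbol\xi_t=\boldsymbol\xi+t\mathbf h$, $\mathbf c_t=\mathbb E[\boldsymbol\xi_t]$, and

$$\phi(t)=\min\{\mathcal D(\boldsymbol\xi_t^\top\mathbf x)\mid \mathbf x\in\mathbb R^n,\ \mathbf c_t^\top\mathbf x=1\}.\tag{1}$$

This is the basic fund problem [9, (46)], and $1/\phi$ is the generalized Sharpe ratio. The objective ignores the means, so they can be prescribed freely. The choice $\mathbf c_t=\mathbf e=(1,\dots,1)^\top$ gives deviation minimization under a budget constraint [9, (43)]. The choice $\mathbf c_t=(1,0,\dots,0)^\top$ gives generalized linear regression [9, (36)].

Call $t$ *regular* if $\mathbf c_t\ne0$ and the covariance matrix of $\boldsymbol\xi_t$ is nonsingular. The minimum in (1) is then attained and positive. The data are *nondegenerate* if some $t$ is regular. In that case at most $2n+1$ points are irregular, since the covariance determinant is a polynomial of degree at most $2n$.

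**Definition 2.3** (sensitivity constant). *A point $t$ is $\lambda$-stable if every $s$ with $|s-t|\le1/\lambda$ is regular and satisfies*

$$|\phi(s)-\phi(t)|\le\lambda\,|s-t|\,\phi(t).\tag{2}$$

*With $\operatorname{meas}$ denoting outer Lebesgue measure,*

$$S_n(\mathcal D)=\sup\ \lambda\cdot\operatorname{meas}\{t\in\mathbb R\mid t\text{ is not }\lambda\text{-stable}\},$$

*where the supremum is over all $\lambda>0$ and all nondegenerate data with $n$ assets.*

For example, if $S_n(\mathcal D)<\infty$ and $t$ is uniform on $[0,1]$, then with probability at least $1-\varepsilon$ the point $t$ is stable with $\lambda=S_n(\mathcal D)/\varepsilon$. The size of $\mathbf h$ and the conditioning of the covariance matrix play no role.

### 2.3. An envelope identity

For regular $t$, call $(\mathbf x_t,Y_t)$ an *optimal pair* if $\mathbf x_t$ solves (1), $Y_t\in\mathcal Y$, and $\mathbb E[Y_t\boldsymbol\xi_t]=\phi(t)\mathbf c_t$. Such pairs exist by the Lagrange optimality conditions, see [15] and [9, (49)]. Put $\mathbf v_t=\mathbb E[(Y_t-\phi(t))\mathbf h]$. Substituting $\boldsymbol\xi_t=\boldsymbol\xi_s+(t-s)\mathbf h$ gives

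$$\mathbb E[Y_s\,\boldsymbol\xi_t^\top\mathbf x]=\phi(s)\,\mathbf c_t^\top\mathbf x+(t-s)\,\mathbf v_s^\top\mathbf x,\qquad\mathbf x\in\mathbb R^n.\tag{3}$$

The following part of the envelope theorem [9, (50)] will be needed.

**Lemma 2.4.** *The function $\phi$ is locally Lipschitz on the set of regular points. If $\phi'(s)$ exists at a regular $s$, then $\phi'(s)=\mathbf v_s^\top\mathbf x_s$ for some optimal pair at $s$.*

*Proof.* Apply (3) with $\mathbf x=\mathbf x_t$, and then exchange $s$ and $t$. For arbitrary optimal pairs, this yields

$$(t-s)\,\mathbf v_s^\top\mathbf x_t\le\phi(t)-\phi(s)\le(t-s)\,\mathbf v_t^\top\mathbf x_s.$$

Near a regular point, $\phi$, $\mathbf x_t$ and $\mathbf v_t$ are bounded, which proves the first claim. Choose $t_k\downarrow s$ such that $\mathbf x_{t_k}$ converges and $Y_{t_k}$ converges weakly. The limit is an optimal pair at $s$. Use this pair in the display, divide by $t_k-s$, and pass to the limit. ∎

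## 3. A data-free estimate

**Theorem 3.1.** *Let $a=a(\mathcal D)<\infty$. For any nondegenerate data and $\lambda>0$, the regular points at which $\phi'$ exists and $|\phi'|>\lambda\phi$ can be covered by at most $Cna\log(2a)$ intervals of length $2/\lambda$. Consequently,*

$$S_n(\mathcal D)\le C\,n\,a\log(2a).$$

The proof rests on the kernel $\mathbf v_s^\top\mathbf x_t$, which has rank at most $n$ and diagonal $\phi'$. If $\phi$ stays within a fixed factor, (3) shows that this kernel decays like $1/|s-t|$. It therefore cannot have many large, well separated diagonal entries. The main difficulty is that $\phi$ may range over arbitrarily many orders of magnitude. This variation is removed in §3.2 by a rational factor of degree $O(n)$.

### 3.1. Auxiliary results

The first lemma is classical, see [4] and [5, §5.6]. The second is a form of the familiar rank bound for matrices with a large diagonal, cf. [1].

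**Lemma 3.2.** *For a nonzero real polynomial $P$ of degree at most $k$ and any $\lambda>0$,*

$$\operatorname{meas}\{t\in\mathbb R\mid |P'(t)|>\lambda|P(t)|\}\le Ck/\lambda.$$

**Lemma 3.3.** *Let $\Pi_V$ be the orthogonal projection onto a subspace $V$ of $\mathbb R^m$ or $\mathbb C^m$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors. For $\kappa>0$, at most $\kappa^{-2}\dim V$ indices $j$ satisfy $\|\Pi_V\mathbf e_j\|\ge\kappa$. This inequality holds whenever $V$ contains a vector $\mathbf z\neq0$ with $|z_j|\ge\kappa\|\mathbf z\|$.*

*Proof.* We have $\sum_j\|\Pi_V\mathbf e_j\|^2=\dim V$, and $|z_j|\le\|\mathbf z\|\,\|\Pi_V\mathbf e_j\|$ for $\mathbf z\in V$. ∎

The third lemma is proved in Appendix A.

**Lemma 3.4** (weights). *Let $\tau_1<\dots<\tau_{m+1}$, and let $H_j=(\tau_j,(\tau_j+\tau_{j+1})/2]$. There exist $w_1,\dots,w_m>0$ such that the functions*

$$W(s)=\Big(\sum_{k=1}^m\frac{w_k^2}{(s-\tau_k)^2}\Big)^{1/2},\qquad u_k(s)=\frac{w_k}{(s-\tau_k)W(s)}$$

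*satisfy $u_j\ge2^{-16}$ on $H_j$ for all but at most $m/16$ indices $j$.*

### 3.2. Rational approximation of the optimal value

Put $\kappa=2^{-16}$ and $m=400\kappa^{-2}n$.

**Proposition 3.5.** *Let $a(\mathcal D)=1$, and let $G$ be a finite set of at least $m$ regular points. There exist real polynomials $P\ge0$ and $Q>0$ of degree at most $2m-2$ such that $U=\sqrt{P/Q}$ satisfies*

$$\kappa/4\le\phi(s)U(s)\le1$$

*for at least a quarter of the points $s\in G$.*

*Proof.* Choose regular points $\tau_1<\dots<\tau_{m+1}$ outside $G$ so that the gaps $(\tau_j,\tau_{j+1})$ cover $G$ and each contains at most $2|G|/m$ of its points. After reversing the direction of $t$ if necessary, we may assume that the left halves $H_j$ contain at least half of $G$. Take $w_k$, $W$ and $u_k$ from Lemma 3.4, and note that $\sum_ku_k^2=1$.

*Construction of $U$.* Fix an optimal pair at each $\tau_k$, and put

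$$\hat{\mathbf x}_k=\mathbf x_{\tau_k}/\phi(\tau_k),\qquad\rho_k=\boldsymbol\xi_{\tau_k}^\top\hat{\mathbf x}_k.$$

Then $\mathcal D(\rho_k)=\mathbb E[Y_{\tau_k}\rho_k]=1$. The subspace

$$\mathcal N=\Big\{\boldsymbol\gamma\in\mathbb R^m\ \Big|\ \sum_k\gamma_kw_k\hat{\mathbf x}_k=0\Big\}$$

has codimension at most $n$. For $\boldsymbol\gamma\in\mathcal N$, define $\mathbf x(\boldsymbol\gamma,s)=\sum_k\gamma_ku_k(s)\hat{\mathbf x}_k$. Since $\boldsymbol\xi_s^\top\hat{\mathbf x}_k=\rho_k+(s-\tau_k)\mathbf h^\top\hat{\mathbf x}_k$, the definition of $\mathcal N$ makes the terms with $\mathbf h$ cancel:

$$\boldsymbol\xi_s^\top\mathbf x(\boldsymbol\gamma,s)=\sum_k\gamma_ku_k(s)\rho_k,\qquad \mathbf c_s^\top\mathbf x(\boldsymbol\gamma,s)=\sum_k\frac{\gamma_ku_k(s)}{\phi(\tau_k)}.\tag{4}$$

Let $U(s)$ be the maximum of $|\mathbf c_s^\top\mathbf x(\boldsymbol\gamma,s)|$ over $\boldsymbol\gamma\in\mathcal N$ with $\|\boldsymbol\gamma\|\le1$. Expanding in an orthonormal basis of $\mathcal N$ shows that $U^2=P/Q$, where $Q=W^2\prod_{k=1}^m(s-\tau_k)^2$ and both polynomials are as claimed.

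For $s\in G$, symmetry of $\mathcal D$, (4) and the Cauchy–Schwarz inequality give

$$\phi(s)\,|\mathbf c_s^\top\mathbf x(\boldsymbol\gamma,s)|\le\mathcal D\big(\boldsymbol\xi_s^\top\mathbf x(\boldsymbol\gamma,s)\big)\le\|\boldsymbol\gamma\|.$$

Thus $\phi U\le1$ on $G$.

*Discarding gaps.* The subspace $V=\{(w_k\mathbf v_{\tau_k}^\top\mathbf z)_{k=1}^m\mid\mathbf z\in\mathbb R^n\}$ has dimension at most $n$. Discard $j$ if it is exceptional in Lemma 3.4, or $\|\Pi_{\mathcal N^\perp}\mathbf e_j\|\ge\kappa/4$, or $\|\Pi_V\mathbf e_j\|\ge\kappa/3$. By Lemma 3.3, at most

$$m/16+16n/\kappa^2+9n/\kappa^2=m/8$$

indices are discarded. The remaining intervals $H_j$ therefore contain at least $|G|/4$ points of $G$.

*The lower estimate.* Let $s\in H_j$ be one of these points, and suppose that $\phi(s)U(s)<\kappa/4$. Put

$$\boldsymbol\gamma=\Pi_{\mathcal N}\mathbf e_j,\qquad\mathbf z=\mathbf x(\boldsymbol\gamma,s)/u_j(s),\qquad\beta=\mathbf c_s^\top\mathbf z.$$

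By (4), $\mathcal D(\boldsymbol\xi_s^\top\mathbf z-\rho_j)\le\|\boldsymbol\gamma-\mathbf e_j\|/\kappa\le1/4$. Also, $\phi(s)|\beta|\le\phi(s)U(s)/\kappa<1/4$. Hence $\mathbf z'=\mathbf z-\beta\mathbf x_s$ and $R=\boldsymbol\xi_s^\top\mathbf z'$ satisfy

$$\mathbf c_s^\top\mathbf z'=0,\qquad\mathcal D(R-\rho_j)\le1/2.$$

It follows that $\mathbb E[Y_{\tau_j}R]\ge1/2$ and that $|\mathbb E[Y_{\tau_k}R]|\le3/2$ for all $k$.

By (3), $\mathbb E[Y_{\tau_k}R]=(s-\tau_k)\mathbf v_{\tau_k}^\top\mathbf z'$, so the vector $(u_k(s)\mathbb E[Y_{\tau_k}R])_{k=1}^m$ lies in $V$. Its norm is at most $3/2$, and its $j$th coordinate is at least $\kappa/2$. Lemma 3.3 gives $\|\Pi_V\mathbf e_j\|\ge\kappa/3$, although $j$ was not discarded. This is a contradiction. ∎

### 3.3. Proof of Theorem 3.1

Let $G$ be a finite set of regular points, at mutual distances at least $1/\lambda$, on which $|\phi'|>\lambda\phi$. We show that $|G|\le Cna\log(2a)$. The intervals of radius $1/\lambda$ around a maximal such set then form the required cover. We may assume that $|G|\ge m$.

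The deviation measure $\max\{\mathcal D(X),\mathcal D(-X)\}$ is symmetric, and its optimal value lies between $\phi$ and $a\phi$. Apply Proposition 3.5 to it. Then $2^{-18}/a\le\phi U\le1$ on a quarter of $G$. Hence there exist $M>0$ and $G_1\subset G$ such that

$$M\le\phi U\le2M\ \text{ on }G_1,\qquad|G_1|\ge\frac{|G|}{4(19+\log_2a)}.$$

The sets $\{|P'|>\lambda P/2\}$ and $\{|Q'|>\lambda Q/2\}$ are described by polynomial inequalities of degree at most $4m$, so they consist of $O(m)$ intervals. By Lemma 3.2, their total length is $O(m/\lambda)$. They therefore contain at most $Cm$ points of $G_1$.

Delete these points. At those that remain, $|U'/U|\le\lambda/2$. List them in increasing order and keep every $\lceil16a\rceil$th one, starting with the first. The resulting set $G_2$ has spacing at least $16a/\lambda$.

A nonnegative real polynomial is the squared modulus, on $\mathbb R$, of a complex polynomial of half the degree. Thus $U=|f|$, where $f=p_1/p_2$ and $\deg p_i<m$. With the optimal pairs of Lemma 2.4, define a matrix indexed by $s,t\in G_2$:

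$$K(s,t)=f(t)\,\mathbf v_s^\top\mathbf x_t+\phi(s)\,\frac{f(t)-f(s)}{t-s}.$$

On the diagonal, the quotient means $f'(t)$. After multiplication by $p_2(s)p_2(t)$, the quotient is a polynomial of degree less than $m$ in each variable. Hence $\operatorname{rank}K\le n+m$.

Since $\operatorname{Re}(f'/f)=U'/U$, the diagonal entries satisfy

$$|K(t,t)|=\phi U\left|\frac{\phi'}{\phi}+\frac{f'}{f}\right|\ge\frac{M\lambda}{2}.$$

For $s\ne t$, identity (3) gives

$$(t-s)K(s,t)=f(t)\,\mathbb E[Y_s\boldsymbol\xi_t^\top\mathbf x_t]-\phi(s)f(s).$$

The expectation lies in $[-a\phi(t),\phi(t)]$, so $|K(s,t)|\le4aM/|t-s|$. In each row, the squared moduli of the off-diagonal entries thus sum to at most

$$2\sum_{k\ge1}\Big(\frac{M\lambda}{4k}\Big)^2<\Big(\frac{M\lambda}{2}\Big)^2.$$

Lemma 3.3, applied to the row space with threshold $1/\sqrt2$, yields $|G_2|\le2(n+m)$. Consequently,

$$|G_1|\le Cm+2\lceil16a\rceil(n+m)\le Cna,$$

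which proves the bound on $|G|$.

Finally, add the at most $2n+1$ irregular points to the centers of the cover. Let $t$ be farther than $2/\lambda$ from all these points. Within distance $1/(2\lambda)$ of $t$, every point is regular and $|(\log\phi)'|\le\lambda$ almost everywhere. On that interval,

$$|\phi(s)/\phi(t)-1|\le e^{\lambda|s-t|}-1\le2\lambda|s-t|.$$

Thus $t$ is $2\lambda$-stable, and the bound on $S_n(\mathcal D)$ follows. ∎

## 4. Limits of data-free estimates

**Theorem 4.1.** *Let $\mathcal D$ be a deviation measure, and let $a=a(\mathcal D)$.*

(i) *$S_n(\mathcal D)\ge n$ for all $n$.*

(ii) *If $\mathcal D$ is law invariant and $n\ge2$, then $S_n(\mathcal D)\ge na^{1/3}/C$. In particular, $S_2(\mathcal D)=\infty$ when $a=\infty$.*

(iii) *If $\mathcal D$ is law invariant, $a<\infty$ and $n\ge e^{C\sqrt{\log a}}$, then $S_n(\mathcal D)\ge nae^{-C\sqrt{\log a}}$.*

In the examples that prove this theorem, every $t$ is regular and $\mathbf c_t$ is constant. After a linear change of variables, they therefore also apply to the budget problem and to regression.

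### 4.1. Dependence on the number of assets

**Lemma 4.2.** *Suppose that there are $N$ intervals of equal length $\delta$ with disjoint interiors, and that on each of them $\phi$ is more than three times as large at one endpoint as at the other. Then $S_n(\mathcal D)\ge N/2$.*

*Proof.* Let $\lambda=1/(2\delta)$. If a point $t$ of such an interval were $\lambda$-stable, both endpoint values would lie in $[\phi(t)/2,3\phi(t)/2]$, which is impossible. The unstable set thus has measure at least $N\delta$. ∎

*Proof of Theorem 4.1(i).* Let $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ be linearly independent with zero means. On their span, $\mathcal D$ lies between two positive multiples of the Euclidean norm of the coefficients. Let the $i$th entry of $\boldsymbol\xi_t$ be $1+(t-i)Z_i+\eta Z_i'$.

As $\eta\downarrow0$, the values $\phi(i)$ tend to zero, while the values $\phi(i\pm1/2)$ stay bounded away from zero. For small $\eta>0$, Lemma 4.2 applies to $2n$ intervals of length $1/2$. ∎

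### 4.2. From linear inequalities to markets

A strongly asymmetric deviation measure can act as a penalty for linear inequalities. Consider forms

$$L_i(t,\mathbf x)=(\mathbf p_i+t\mathbf q_i)^\top\mathbf x,\qquad\mathbf x\in\mathbb R^\nu,\quad i=1,\dots,T,$$

among which are the $\nu$ coordinates of $\mathbf x$. Let $\mathbf c$ be a nonzero vector in the span of $\mathbf q_1,\dots,\mathbf q_T$. The system is *$(N,\varepsilon)$-alternating* if there are $N$ intervals of equal length with disjoint interiors such that:

- at each left endpoint, some $\mathbf x$ with $\mathbf c^\top\mathbf x=1$ has $L_i\in[0,1]$ for all $i$;
- at each right endpoint, every $\mathbf x$ with $\mathbf c^\top\mathbf x=1$ has $L_i\le-\varepsilon$ for some $i$.

**Proposition 4.3.** *If such a system exists, $\mathcal D$ is law invariant and $a(\mathcal D)>6T/\varepsilon$, then $S_n(\mathcal D)\ge\lfloor n/\nu\rfloor N/2$.*

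*Proof.* First, $\mathcal D(X)\le\mathcal D(X+X')$ whenever $X'$ has zero mean and is independent of $X$. Indeed, on an atomless space one can realize a copy of $X$ together with independent copies $X_1',X_2',\dots$ of $X'$. Convexity and law invariance give $\mathcal D(X+k^{-1}\sum_{i\le k}X_i')\le\mathcal D(X+X')$, and the averages tend to zero in $\mathcal L^2$.

Choose $Z$ with $\mathbb EZ=0$, $\mathcal D(Z)=1$ and $\mathcal D(-Z)=A$, where $A\ge1$ and $A>6T/\varepsilon$. For independent copies $Z_i$ of $Z$ and real numbers $y_i$, it follows that

$$\max_i\ell(y_i)\le\mathcal D\Big(\sum_iy_iZ_i\Big)\le\sum_i\ell(y_i),\qquad\ell(y)=[y]_++A[y]_-\ge|y|.\tag{5}$$

Split $\mathbf x\in\mathbb R^n$ into $k=\lfloor n/\nu\rfloor$ blocks $\mathbf x^j\in\mathbb R^\nu$ and leftover coordinates $x_l'$. For a large $\Gamma$, define the data by

$$\boldsymbol\xi_t^\top\mathbf x=\sum_{j=1}^k\Big(\mathbf c^\top\mathbf x^j+\sum_{i=1}^TL_i(t-j\Gamma,\mathbf x^j)Z_{ij}\Big)+\sum_lx_l'Z_l',$$

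where all $Z_{ij}$ and $Z_l'$ are independent copies of $Z$. Every coordinate of $\mathbf x$ occurs as a coefficient, so every $t$ is regular.

Consider one of the $N$ intervals, shifted by $j\Gamma$. At its left endpoint, using block $j$ alone gives $\phi\le T$ by (5).

Suppose that $\phi\le3T$ at its right endpoint, and let $\mathbf x$ be a minimizer. By (5), all forms, and hence all coordinates, have modulus at most $3T$. For $j'\ne j$, this forces $\mathbf q_i^\top\mathbf x^{j'}=O(1/\Gamma)$ for every $i$, so that $\mathbf c^\top\mathbf x^{j'}=O(1/\Gamma)$. For large $\Gamma$ we obtain $\mathbf c^\top\mathbf x^j\ge1/2$. By homogeneity, some form of block $j$ is then at most $-\varepsilon/2$. Now (5) gives $\phi\ge A\varepsilon/2>3T$, a contradiction.

Lemma 4.2 therefore applies to the $kN$ shifted intervals. ∎

*Proof of Theorem 4.1(ii).* Let $N\ge2$, $\delta=1/(2N)$, $\mathbf x=(x_0,x_1)$ and $\mathbf c^\top\mathbf x=x_0$. Take the $N+2$ forms

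$$x_0,\qquad x_1,\qquad\Big(t-\frac iN\Big)\Big(x_1-\frac iNx_0\Big)-\delta^2x_0,\quad i=1,\dots,N.$$

At $t=j/N-\delta$, where $1\le j\le N$, the vector $(1,t)$ puts all forms in $[0,1]$. At $t=j/N$, the form with $i=j$ equals $-\delta^2x_0$. The system is thus $(N,\delta^2)$-alternating.

Proposition 4.3 gives $S_n(\mathcal D)\ge\lfloor n/2\rfloor N/2$ whenever $a>48N^3$. This proves (ii) for large and infinite $a$. Bounded $a$ is covered by (i). ∎

### 4.3. Dependence on the asymmetry

To raise the exponent of $a$ from $1/3$ to $1-o(1)$, we use a system with $N^{o(1)}$ forms and $\varepsilon=N^{-1-o(1)}$. It is constructed in Appendix B.

**Proposition 4.4.** *For all integers $b\ge2$ and $d\ge1$, there exists an $(N,\varepsilon)$-alternating system with*

$$N=b^d,\qquad\varepsilon=\frac1{12\,d^2\,6^d\,b^{d+3}},\qquad\nu\le b^2d^2,\qquad T\le2b^2d^2.$$

*Proof of Theorem 4.1(iii).* For bounded $a$, the claim follows from (i) by enlarging $C$. For large $a$, put $d=\lceil\sqrt{\log a}\,\rceil$, and let $b$ be the largest integer with $144\,d^4\,6^d\,b^{d+5}<a$. Then $a>6T/\varepsilon$ and $\log b=(\log a)/(d+5)+O(1)$. Hence

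$$\log\nu=O(\sqrt{\log a}),\qquad\log N\ge\log a-O(\sqrt{\log a}).$$

For $n\ge\nu$, Proposition 4.3 gives $S_n(\mathcal D)\ge nN/(4\nu)$, as required. ∎

Theorems 3.1 and 4.1 together yield a dichotomy.

**Corollary 4.5.** *Let $\mathcal D$ be law invariant. If $a(\mathcal D)<\infty$, then $S_n(\mathcal D)=\Theta(n)$, with constants depending only on $a(\mathcal D)$. Otherwise $S_n(\mathcal D)=\infty$ for every $n\ge2$.*

**Example 4.6.** *For the measures of Example 2.2:*

| $\mathcal D$ | $S_n(\mathcal D)$ |
|---|---|
| $\sigma$, $\mathrm{MAD}$ | $\Theta(n)$ |
| $\mathrm{CVaR}^\Delta_\alpha$ | $n\,\alpha^{-1+o(1)}$ as $\alpha\to0$, uniformly in $n\ge e^{C\sqrt{\log(1/\alpha)}}$ |
| $\sigma_-$ | $\infty$ for $n\ge2$ |

This ranking differs from the one in [9, Example 4.16], which concerns a fixed normal return. Lower semideviation moves from second place to last. Every symmetric deviation measure is within an absolute factor of standard deviation.

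### 4.4. Prohibition of short sales

Let $S_n^+(\mathcal D)$ be defined as in Definition 2.3 for

$$\phi_+(t)=\min\{\mathcal D(\boldsymbol\xi_t^\top\mathbf x)\mid\mathbf x\ge0,\ \mathbf e^\top\mathbf x=1\},$$

where regularity now refers only to the covariance matrix. Lemma 4.2 holds for $S_n^+$ with the same proof. The next construction uses the tent-map expansion of a parabola from [17], whose linear relaxation appears in [2].

**Theorem 4.7.** *For every deviation measure and $n\ge5$,*

$$S_n^+(\mathcal D)\ge2^{\lfloor(n-2)/3\rfloor}.$$

*If $a=a(\mathcal D)<\infty$, then also $S_n^+(\mathcal D)\le C\,2^n\,na\log(2a)$.*

*Proof.* Let $d=\lfloor(n-2)/3\rfloor$. Name $3d+2$ of the coordinates $x_0$, $g_0,\dots,g_d$, $y_1,\dots,y_d$, $y_1',\dots,y_d'$. Consider the homogeneous equations

$$g_0=tx_0,\qquad(1-t)g_0=\sum_{k=1}^d4^{-k}g_k,$$

$$g_k+y_k=2g_{k-1},\qquad g_k+y_k'=2(x_0-g_{k-1}),\qquad k=1,\dots,d,$$

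together with equations setting the unused coordinates to zero.

A nonnegative solution with $x_0=0$ vanishes. If $x_0=1$, then $0\le g_k\le2\min\{g_{k-1},1-g_{k-1}\}$. For $p(g)=g(1-g)$, this gives

$$p(g_{k-1})\ge p(g_k/2)=\frac{g_k+p(g_k)}4,$$

with equality exactly when $g_k=2\min\{g_{k-1},1-g_{k-1}\}$. Iterating, we obtain $p(t)\ge\sum_k4^{-k}g_k+4^{-d}p(g_d)$. The second equation therefore holds exactly when the $g_k$ are the tent-map iterates of $t$ and $g_d\in\{0,1\}$. Thus, for $t\in[0,1]$, the system has a solution in the simplex if and only if $2^dt$ is an integer.

Write the equations as $L_i(t,\mathbf x)=0$, and set

$$\boldsymbol\xi_t^\top\mathbf x=\sum_iL_i(t,\mathbf x)Z_i+\eta\sum_lx_lZ_l',$$

where $l$ runs over all coordinates, and the $Z_i$ and $Z_l'$ are linearly independent with zero means. As $\eta\downarrow0$, $\phi_+$ tends to zero at the multiples of $2^{-d}$ in $[0,1]$. By compactness of the simplex, it stays bounded away from zero at the midpoints between them. Lemma 4.2 with $2^{d+1}$ intervals proves the lower bound.

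For the upper bound, convexity shows that a minimizer with support $I$ also solves the problem with assets $I$ and only the budget constraint. At each regular point, $\phi_+$ thus agrees with one of fewer than $2^n$ functions of the form (1). Locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. The union of the covers from Theorem 3.1 therefore covers $\{|\phi_+'|>\lambda\phi_+\}$ up to a null set, and the last paragraph of §3.3 applies. ∎

## 5. Conclusions

For deviation measures of finite asymmetry, and with short sales allowed, the relative change of the optimal value along any line obeys an estimate with no remainder and no dependence on the data, outside a set of controlled length (Theorem 3.1). Linear growth in the number of assets cannot be avoided. Among law invariant measures, finite asymmetry is necessary, and for sufficiently many assets the constant per asset is $a^{1+o(1)}$ (Theorem 4.1). Without short sales, the constant is $2^{\Theta(n)}$ for every fixed measure of finite asymmetry, including standard deviation (Theorem 4.7).

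Two gaps remain. The factor $a^{o(1)}$ is not determined, and for a fixed $n\ge2$ the exponent of $a$ is only shown to lie between $1/3$ and $1$.

## Appendix A. Proof of Lemma 3.4

Let $s_j=(\tau_j+\tau_{j+1})/2$ and $\delta_j=s_j-\tau_j$. Define the weights by the partial fraction expansion

$$\theta(s)=\prod_{k=1}^m\frac{s-s_k}{s-\tau_k}=1-\sum_{k=1}^m\frac{w_k^2}{s-\tau_k},\qquad w_j^2=\delta_j\prod_{k\ne j}\frac{\tau_j-s_k}{\tau_j-\tau_k}>0.$$

Then $W^2=\theta'$. Evaluating $\theta'$ at the zero $s_j$ of $\theta$ gives

$$u_j(s_j)^{-2}=\frac{\delta_j^2\,\theta'(s_j)}{w_j^2}=\prod_{k\ne j}\frac{(s_j-s_k)(\tau_j-\tau_k)}{(s_j-\tau_k)(\tau_j-s_k)}=\exp\sum_{k\ne j}\int_{H_j}\int_{H_k}\frac{dt\,ds}{(t-s)^2}.$$

For $k>j$, the intervals $H_k$ are disjoint and lie to the right of $\tau_{j+1}$. Therefore

$$\sum_j\log\frac1{u_j(s_j)}=\sum_{j<k}\int_{H_j}\int_{H_k}\frac{dt\,ds}{(t-s)^2}\le\sum_j\int_{H_j}\frac{ds}{\tau_{j+1}-s}=m\log2.$$

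All terms on the left are nonnegative, so $u_j(s_j)<2^{-16}$ for at most $m/16$ indices.

Finally, each ratio $(s-\tau_j)/|s-\tau_k|$ is nondecreasing on $H_j$. The same is then true of

$$u_j(s)^{-2}=\sum_k\frac{w_k^2}{w_j^2}\Big(\frac{s-\tau_j}{s-\tau_k}\Big)^2.$$

Hence $u_j\ge u_j(s_j)$ on $H_j$. ∎

## Appendix B. Proof of Proposition 4.4

The system expresses that $t$ has $d$ digits in base $q=2b$, each smaller than $b$. Products of digit indicators are linearized in the manner of Sherali & Adams [16].

**The system.** The indices $i,j$ range over $\{0,\dots,b-1\}$. The variables are $y_{li}$ for $1\le l\le d$ and $z_{li,kj}$ for $1\le k<l\le d$. Put

$$\mathbf c^\top\mathbf x=\sum_iy_{di},\qquad r_{li}=(t-iq^{-l})\,y_{li}-\sum_{k<l}\sum_jjq^{-k}z_{li,kj}.$$

Let $\theta_l=q^{-l}/2$ for $l<d$, and let $\theta_d=0$. The forms are all the variables, together with

$$\pm\Big(y_{li}-\sum_jz_{li,kj}\Big),\qquad\pm\Big(y_{kj}-\sum_iz_{li,kj}\Big),\qquad r_{li},\qquad\theta_ly_{li}-r_{li}.$$

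Then $\nu\le b^2d^2$ and $T=\nu+2bd^2\le2b^2d^2$. The coefficient of $t$ in $r_{di}$ is $y_{di}$, so $\mathbf c$ lies in the required span.

Let $\delta=q^{-d}/2$. For digits $j_1,\dots,j_d\in\{0,\dots,b-1\}$, put $t^*=\sum_kj_kq^{-k}$. The $b^d$ intervals $[t^*,t^*+\delta]$ are disjoint. Downward induction on $l$ shows that

$$e_l:=\delta+\sum_{k>l}j_kq^{-k}\in[0,q^{-l}/2],\qquad l=0,\dots,d.\tag{6}$$

**Left endpoints.** At $t=t^*$, let $y_{li}$ be $1$ for $i=j_l$ and $0$ otherwise, and let $z_{li,kj}=y_{li}y_{kj}$. Then $r_{li}=(e_l-\delta)y_{li}$, and by (6) all forms lie in $[0,1]$.

**Right endpoints.** Let $t=t^*+\delta$ and $\mathbf c^\top\mathbf x=1$. Let $\varepsilon'\ge0$ be the largest of the negative parts of the forms. Replace all negative variables by zero. The coefficients of the forms have modulus at most $1$, so afterwards every form is at least $-\eta$, where $\eta=2\nu\varepsilon'$. Moreover, $\sum_iy_{di}\ge1$.

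Define $M_0=0$ and

$$M_l=\sum_{k\le l}\sum_j|j-j_k|q^{-k}y_{kj},\qquad\omega_{li}=\sum_{k<l}\sum_j|j-j_k|q^{-k}z_{li,kj}.$$

The inequalities $\sum_iz_{li,kj}\le y_{kj}+\eta$ give

$$\sum_i\omega_{li}\le M_{l-1}+b\eta.\tag{7}$$

Substitute $t=e_l+\sum_{k\le l}j_kq^{-k}$ into $r_{li}$, and use $|y_{li}-\sum_jz_{li,kj}|\le\eta$. This gives

$$\big|r_{li}-e_ly_{li}+(i-j_l)q^{-l}y_{li}\big|\le\omega_{li}+\eta.\tag{8}$$

Since $-\eta\le r_{li}\le\theta_ly_{li}+\eta$, relation (6) yields $|r_{li}-e_ly_{li}|\le q^{-l}y_{li}/2+\eta$. Hence, by (8),

$$\tfrac12|i-j_l|q^{-l}y_{li}\le\omega_{li}+2\eta,$$

the case $i=j_l$ being trivial. Summing over $i$ and using (7), we obtain $M_l\le3M_{l-1}+6b\eta$. Thus

$$M_d+3b\eta\le3^{d+1}b\eta.$$

For $l=d$, we have $|r_{di}|\le\eta$ and $e_d=\delta$, so (8) gives

$$\delta y_{di}\le|i-j_d|q^{-d}y_{di}+\omega_{di}+2\eta.$$

Summing over $i$ and using (7) once more,

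$$\delta\le M_d+3b\eta\le6\cdot3^d\,b\,\nu\,\varepsilon'.$$

Since $\delta=(2b)^{-d}/2$ and $\nu\le b^2d^2$, it follows that $\varepsilon'\ge(12\,d^2\,6^d\,b^{d+3})^{-1}$. ∎

## References

[1] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput., 18 (2009), pp. 3–15.

[2] B. Beach, R. Hildebrand, and J. Huchette, *Compact mixed-integer programming formulations in quadratic optimization*, J. Global Optim., 84 (2022), pp. 869–912.

[3] M. J. Best and R. Grauer, *On the sensitivity of mean-variance-efficient portfolios to changes in asset means: some analytical and computational results*, Rev. Financ. Stud., 4 (1991), pp. 315–342.

[4] P. Borwein, *The size of $\{x: r_n'/r_n\ge1\}$ and lower bounds for $\|e^{-x}-r_n\|$*, J. Approx. Theory, 36 (1982), pp. 73–80.

[5] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

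[6] L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux, *On the complexity of linear programs with parametric constraint matrices*, arXiv:2610.20422, 2026.

[7] P. Bürgisser, F. Cucker, and M. Lotz, *The probability that a small perturbation of a numerical analysis problem is difficult*, arXiv:math/0610270, 2006.

[8] G. Derval, D. Ernst, Q. Louveaux, and B. Miftari, *Sensitivity analysis for linear changes of the constraint matrix of a (mixed-integer) linear program*, arXiv:2410.14443.

[9] B. Grechuk and M. Zabarankin, *Sensitivity analysis in applications with deviation, risk, regret, and error measures*, SIAM J. Optim., 27 (2017), pp. 2481–2507.

[10] V. Guigues, *Sensitivity analysis and calibration of the covariance matrix for stable portfolio selection*, Comput. Optim. Appl., 48 (2011), pp. 553–579.

[11] A. J. Macintyre and W. H. J. Fuchs, *Inequalities for the logarithmic derivatives of a polynomial*, J. London Math. Soc., 15 (1940), pp. 162–168.

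[12] P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica, 70 (2002), pp. 583–601.

[13] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program., 19 (1980), pp. 213–219.

[14] R. T. Rockafellar, S. Uryasev, and M. Zabarankin, *Generalized deviations in risk analysis*, Financ. Stoch., 10 (2006), pp. 51–74.

[15] R. T. Rockafellar, S. Uryasev, and M. Zabarankin, *Optimality conditions in portfolio analysis with general deviation measures*, Math. Program., 108 (2006), pp. 515–540.

[16] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990), pp. 411–430.

[17] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Netw., 94 (2017), pp. 103–114.
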